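# The Exact Order of Approximation by Neural Networks with Two Weights on Critical Besov Classes

Claude

*Autonomous unpublished manuscript*

Finite differences, B-spline partitions of unity, and a recursive correction are used to construct networks with two weights and one hidden layer. Suppose that the activation is infinitely differentiable and not a polynomial on some interval, and that the power function inside the neuron is not a polynomial. We prove that $n$ neurons approximate the unit ball of $B^r_{d/r,q}([-1,1]^d)$ uniformly with error $O(n^{-\min\{r/d,1/q\}})$, for all $r>0$ and $0<q\le1$. This order is exact for the logistic and arctangent activations. When $d\ge2$, BP networks with any locally bounded Borel activations have error at least $cn^{-d/(2d-2)}$ on the same ball, however large $r$ is.

## 1. Introduction

BP networks and RBF networks are the two standard models with one hidden layer. The network with two weights, introduced by Wang and Zhao [1], contains both. Given an integer $s\ge0$ and a number $p>0$, put $\chi(t)=(\operatorname{sign}t)^s|t|^p$, with $\chi(0)=0$. A network with $n$ neurons and activation $\sigma$ is a function

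$$g(x)=c_0+\sum_{i=1}^nc_i\,\sigma\Big(\sum_{j=1}^d\chi\big(w_{ij}(x_j-z_{ij})\big)-\theta_i\Big),\tag{1}$$

with direction weights $w_{ij}$ and core weights $z_{ij}$. It is a BP network when $p=1$ and $s$ is odd.

In [2], following [3], Quan and Zhang considered $d=1$ and $3/4<p\le1$. For an operator with $O(n)$ sigmoidal terms they stated an error bound involving $\omega(f,n^{-1/2})$, and they compared it with the BP estimate of [4]. The coefficients of their operator depend on $x$, and their comparison is between two upper bounds.

For BP networks, Chen [5] obtained $\omega(f,1/n)$ in one variable with any bounded sigmoidal function. Mhaskar [6] obtained the order $n^{-r/d}$ for smooth activations when smoothness and error are measured in the same $L_\tau$ norm; see [7] for recent results with prescribed hidden parameters. When the error is measured in a stronger norm, the network must adapt to local singularities. For powers of ReLU, results of this kind are given in [8, 9].

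The closest results concern other systems of functions. In [10], DeVore, Petrushev, and Yu obtained the uniform order $n^{-r/d}$ on $B^r_{d/r,d/r}$, $r\ge d$, using $n$ dyadic dilates and translates of a refinable function. In [11], developing a method of DeVore and Ron [12], Hangelbroek and Ron obtained this order with Gaussian networks on $B^r_{d/r,q}$, where $q=d/(d+r)$.

Our objective is to find the order for the networks (1) on all the critical spaces $B^r_{d/r,q}$ that consist of bounded functions, that is, for all $q\le1$. We say that *condition* (H) holds in either of the following cases:

- **(H1)** $\chi$ is not a polynomial, and on some open interval $\sigma$ is infinitely differentiable and not a polynomial.
- **(H2)** $s$ and $p$ are even integers, and $\sigma(t)=1/(1+e^{-t})$.

The function $\chi$ is a polynomial exactly when $p$ is an integer with the parity of $s$. In the range of [2], the condition on $\chi$ therefore excludes only the BP network.

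Under (H) we prove the order $n^{-\min\{r/d,1/q\}}$ (Theorem 5). For a class of activations including the logistic function and $\arctan$, we prove a matching lower bound with no restriction on the weights (Theorem 7). Theorem 9 gives the comparison with BP networks for $d\ge2$. Theorem 10 treats one variable under weaker assumptions, and its first part covers every activation allowed in [2].

Several ideas are borrowed. Differentiating with respect to weights is the device of [6], and differences of fractional powers are used in [13]. Replacing a basis function by a nearby finite combination of kernels follows [14]. Lemma 3 is a version of the main estimate of [10] with a bound on the new coefficients. The dimension count in Theorem 7 is related to Sontag's [15]. Lemma 8 is due, apart from constants, to Konovalov, Leviatan, and Maiorov [16], and a radial obstruction of the same kind is used in [9].

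We use the following notation. Let $Q=[-1,1]^d$, let $\Sigma_n$ be the set of functions (1), and put

$$E_n(f)=\inf_{g\in\Sigma_n}\sup_{x\in Q}|f(x)-g(x)|.\tag{2}$$

The uniform modulus of smoothness of order $k$ is $\omega_k$, and $\omega=\omega_1$. The Besov space $B^r_{\tau,q}=B^r_{\tau,q}(Q)$ is defined by moduli of smoothness in $L_\tau(Q)$. Positive constants $c,C$ may depend on $\sigma$ and the fixed parameters, but not on $n$ or $f$ unless stated.

## 2. Construction and Approximation of the Networks with Two Weights

For a function $F$ on $\mathbb R^d$, define

$$E_n^*(F)=\sup_{S\text{ compact}}\ \inf_{g\in\Sigma_n}\ \sup_{x\in S}|F(x)-g(x)|.$$

A *scaling* is a map $Tx=Dx-z$, where $D$ is a diagonal matrix with positive diagonal entries. The two weights make $\Sigma_n$ invariant under scalings. Hence

$$E_n^*(F\circ T)=E_n^*(F),\qquad E_n^*\Big(\sum_\nu F_\nu\Big)\le\sum_\nu E^*_{n_\nu}(F_\nu)\quad\text{if }\sum_\nu n_\nu\le n.\tag{3}$$

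The sum may be finite or uniformly convergent. We call $F$ *reachable* if $E_M^*(F)=0$ for some $M$. Reachable functions form a linear space.

Let $L\ge1$ and $\kappa\ge L+2$ be integers, taken as large as each proof requires. Let $\varphi\in C^L(\mathbb R)$ be the cardinal B-spline of order $\kappa$, supported on $[0,\kappa]$, and put $\zeta(x)=\prod_j\varphi(x_j)$. For a dyadic cube $I=x_I+[0,\ell_I)^d$, put $\zeta_I(x)=\zeta((x-x_I)/\ell_I)$. The cubes with $\ell_I=2^{-j}$ form the level $\mathcal D_j$. We use four standard facts (see [17, 18]).

**(S1)** The $\zeta_I$, $I\in\mathcal D_j$, are nonnegative and sum to $1$. For $J\in\mathcal D_{j-1}$,

$$\zeta_J=\sum_{I\in\mathcal D_j}m_{IJ}\zeta_I,\qquad m_{IJ}\ge0,\qquad\sum_Jm_{IJ}=1.$$

If $m_{IJ}>0$, we call $J$ a *parent* of $I$. In that case $|x_I-x_J|_\infty\le\kappa\ell_I$.

**(S2)** There are linear functionals with $|\lambda_I(v)|\le C\sup_I|v|$ and $\lambda_I(\zeta_J)=\delta_{IJ}$ for cubes of the same level. In particular, $\lambda_I(1)=1$.

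**(S3)** If $v\in C^L(\mathbb R^d)$ is supported in a fixed ball, then $v=\sum_{j\ge0}\sum_{I\in\mathcal D_j}a_I\zeta_I$. At most $C2^{jd}$ coefficients of level $j$ are nonzero, and each is bounded by $C2^{-jL}\|v\|_{C^L}$. This follows by telescoping the quasi-interpolants $\sum_{I\in\mathcal D_j}\lambda_I(v)\zeta_I$.

**(S4)** (See [17, Section 5].) If $0<r<\kappa-1$ and $0<\tau,q\le\infty$, then

$$\|f\|_{B^r_{\tau,q}}\asymp\inf\Big\|\Big(2^{j(r-d/\tau)}\|a^{(j)}\|_{\ell_\tau}\Big)_{j\ge0}\Big\|_{\ell_q}.\tag{4}$$

The infimum is over representations $f=\sum_{j\ge0}\sum_{I\in\mathcal D_j}a_I\zeta_I$ on $Q$. The vector $a^{(j)}$ lists the at most $C2^{jd}$ coefficients of level $j$ whose splines do not vanish identically on $Q$. If $r>d/\tau$, or if $r=d/\tau$ and $q\le1$, a representation with finite norm converges uniformly, and we identify $f$ with its continuous sum.

Let $X$ be the Banach space of those $v\in C^L(\mathbb R)$ for which $|t|^{i+1/2}v^{(i)}(t)\to0$ at infinity, $0\le i\le L$, with norm

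$$\|v\|_X=\max_{0\le i\le L}\sup_t(1+|t|)^{i+1/2}|v^{(i)}(t)|.$$

Cutting off and mollifying shows that $C_c^\infty(\mathbb R)$ is dense in $X$.

**Lemma 1.** *Assume* (H). *There is a linear space $U$ of functions on $\mathbb R$ such that $U\cap X$ is dense in $X$ and $u_1(x_1)\cdots u_d(x_d)$ is reachable whenever $u_1,\dots,u_d\in U$.*

*Proof.* Assume (H1). If $\chi^K$ and $\chi^{K+1}$ were both polynomials, they would be monomials, and so would $\chi$. We can therefore choose $K$ such that $\gamma=pK>L$ and $u=\chi^K$ is not a polynomial. Choose $t_0$ in the interval of smoothness with $\sigma^{(dK)}(t_0)\ne0$. Since $a\chi(t)=\chi(a^{1/p}t)$ for $a>0$, the function

$$\varepsilon^{-dK}\sum_{l\in\{0,\dots,K\}^d}\Big[\prod_{j=1}^d(-1)^{K-l_j}\binom K{l_j}\Big]\,\sigma\Big(t_0+\varepsilon\sum_{j=1}^d(1+l_j)\chi(x_j-z_j)\Big)\tag{5}$$

belongs to $\Sigma_{(K+1)^d}$. On a given compact set, for small $\varepsilon>0$, it equals $\prod_ju(x_j-z_j)$ times an average of values of $\sigma^{(dK)}$ at points within $O(\varepsilon)$ of $t_0$. Thus this product is reachable. Let $U$ be the span of the translates of $u$.

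Fix an integer $k\ge\gamma+2$, and let $\Phi_h=\Delta_h^ku$ be the $k$th difference with step $h>0$. Then $\Phi_h\in C^L$ and $\Phi_h^{(i)}(t)=O(|t|^{-2-i})$, so $\Phi_h\in U\cap X\cap L_1$.

By homogeneity, the distribution $\widehat u$ equals $c_\pm|\xi|^{-\gamma-1}$ on the two open half-lines. Since $u$ is real, $c_-=\overline{c_+}$. These constants are nonzero, because otherwise $u$ would be a polynomial. Therefore $\widehat\Phi_h=(e^{ih\xi}-1)^k\widehat u$ is smooth and nonzero for $0<|\xi|<2\pi/h$.

Under (H2), $e^\lambda(1-\sigma(t+\lambda))\to e^{-t}$ uniformly for $t\ge0$ as $\lambda\to\infty$. So we may take for $U$ the span of the translates of all the functions $\Phi_h(t)=e^{-(t/h)^p}$. Again $\Phi_h\in X\cap L_1$, and $\widehat\Phi_h$ is smooth and nonzero for $|\xi|<c/h$.

In either case, let $\Lambda\in X^*$ vanish on $U\cap X$, and extend it to complex functions by linearity. If $\widehat v\in C_c^\infty(\mathbb R\setminus\{0\})$, then for small $h$ there is a Schwartz function $w$ with

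$$v=\int w(z)\Phi_h(\cdot-z)\,dz.$$

Translation by $z$ is strongly continuous on $X$ and has norm at most $(1+|z|)^{L+1/2}$. The integral thus converges in $X$, and $\Lambda v=0$. It follows that the tempered distribution $\Lambda$ has spectrum in $\{0\}$, so it is a polynomial $P$.

Take $0\le\eta\in C_c^\infty(1,2)$, $\eta\ne0$. The functions $v_R=R^{-1/2}\eta(\cdot/R)$, $R\ge1$, are bounded in $X$. If $P\ne0$, then $|\int Pv_R|\to\infty$, which is impossible. Hence $\Lambda=0$, and density follows from the Hahn–Banach theorem. $\square$

**Lemma 2.** *Assume* (H), *and let $0<\beta\le1$ and $L\beta>1$. For every $\delta>0$ there are a reachable function $g$, scalings $T_\nu$, and nonzero numbers $\varepsilon_\nu$ such that*

$$\zeta=g+\sum_\nu\varepsilon_\nu\,\zeta\circ T_\nu,\qquad\sum_\nu|\varepsilon_\nu|^\beta\le\delta.\tag{6}$$

*Proof.* Let $v\in X$. A smooth dyadic partition of unity gives $v(t)=\sum_{m\ge0}2^{-m/2}v_m(2^{-m}t)$, where $v_m$ is supported in $[-2,2]$ and $\|v_m\|_{C^L}\le C\|v\|_X$. Applying (S3) in one variable to each $v_m$, we obtain

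$$v(t)=\sum_\nu b_\nu\,\varphi\Big(\frac{t-z_\nu}{h_\nu}\Big),\qquad\sum_\nu|b_\nu|^\beta\le C\|v\|_X^\beta.$$

Given $\delta'>0$, Lemma 1 provides $u_0\in U\cap X$ for which $v=\varphi-u_0$ has $\sum|b_\nu|^\beta\le\delta'$. The function

$$g(x)=\prod_ju_0(x_j)=\prod_j\big(\varphi(x_j)-v(x_j)\big)$$

is reachable. Expanding the product gives (6) once $(1+\delta')^d-1\le\delta$. $\square$

Small terms on many different levels can add up to a large value at one point. The next lemma controls this effect.

**Lemma 3.** *Let $N\ge1$, and let $F=\sum a_I\zeta_I$ be a finite sum with $|a_I|\le1$ and $\sum|a_I|\le N$. There is a sum $G=\sum b_I\zeta_I$ with at most $CN$ terms such that $|b_I|\le3$ and $\sup_{\mathbb R^d}|F-G|\le2$.*

*Proof.* Distances in this proof are taken in the maximum norm.

*Step 1: deletion.* Put $\mathcal N(I)=\{J:\ell_J\le\ell_I,\ |x_J-x_I|\le\kappa\ell_I\}$. Delete from $F$ every term for which $\sum_{J\in\mathcal N(I)}|a_J|<1$. If $I$ is a largest deleted cube with $\zeta_I(x)\ne0$, then every deleted $J$ with $\zeta_J(x)\ne0$ lies in $\mathcal N(I)$. So the deletion changes $F$ by at most $1$. If no term remains, take $G=0$.

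Go through the remaining cubes in order of nondecreasing size. Select $I$ when $\mathcal N(I)$ is disjoint from $\mathcal N(J)$ for every $J$ already selected. Each selected set carries at least $1$ of the original coefficient mass, so at most $N$ cubes are selected. Let $Y$ be the set of their corners $x_I$.

Call a dyadic cube $I$ *active* if $\operatorname{dist}(x_I,Y)\le2\kappa\ell_I$. Every remaining cube $I$ is active, since $\mathcal N(I)$ meets $\mathcal N(J)$ for a selected $J$ with $\ell_J\le\ell_I$. By (S1), the parents of an active cube are active. From now on the deleted coefficients are set equal to zero.

*Step 2: rounding.* Let the remaining terms have levels $j_0<j\le j_1$. Write the sum of those of level at most $j$ as $F_j=\sum_{I\in\mathcal D_j}f_I\zeta_I$. Then $f_I=0$ on level $j_0$, and $f_I=a_I+\sum_Jm_{IJ}f_J$ on later levels. For $t\in[0,1)$, put $g_I=0$ on level $j_0$, and on levels $j_0<j\le j_1$ put

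$$g_I=\begin{cases}\lfloor f_I+t\rfloor,&I\text{ active},\\ \sum_Jm_{IJ}g_J,&\text{otherwise},\end{cases}\qquad b_I=g_I-\sum_Jm_{IJ}g_J.\tag{7}$$

Since $a_I=0$ for inactive $I$, induction and (S1) give $|f_I-g_I|\le1$ for all $I$. Hence $|b_I|\le|a_I|+2\le3$. Also $G=\sum b_I\zeta_I=\sum_{I\in\mathcal D_{j_1}}g_I\zeta_I$ differs from $F_{j_1}$ by at most $1$.

If $b_I\ne0$, then $I$ is active and $\lfloor f_I+t\rfloor\ne\lfloor f_J+t\rfloor$ for some parent $J$. For a given pair $I,J$, the set of such $t$ has measure at most $|f_I-f_J|$. So for some $t$ the number of nonzero $b_I$ is at most

$$V=\sum_{j_0<j\le j_1}\ \sum_{I\in\mathcal D_j\text{ active}}\ \sum_{J\text{ parent of }I}|f_I-f_J|.$$

*Step 3: counting.* For $I\in\mathcal D_j$ we have $f_I-f_J=a_I+(\lambda_I-\lambda_J)(F_{j-1})$. The functional $\lambda_I-\lambda_J$ vanishes on constants, and $\zeta_K$ has Lipschitz constant at most $C/\ell_K$. By (S2),

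$$|f_I-f_J|\le C\sum_{K:\ \ell_K\ge\ell_I,\ |x_K-x_I|\le C\ell_K}|a_K|\frac{\ell_I}{\ell_K}.\tag{8}$$

Order $Y$ so that each $y_i$ is a point of $Y$ farthest from its predecessors. Let $\rho_i$ be its distance from them, with $\rho_1=\infty$. For every $\ell>0$, the points with $\rho_i\ge\ell$ are $\ell$-separated, and every point of $Y$ is within $\ell$ of one of them.

Thus each active $I$ can be assigned an index $i$ with $\rho_i\ge\ell_I$ and $|x_I-y_i|\le(2\kappa+1)\ell_I$. Each index is assigned at most $C$ cubes per level. Summing (8) over the levels of $I$ gives

$$V\le C\sum_K|a_K|\sum_{i:\ |y_i-x_K|\le C\ell_K}\min\Big\{1,\frac{\rho_i}{\ell_K}\Big\}.$$

For fixed $K$, at most $C$ of these indices have $\rho_i\ge\ell_K$, by separation. Such terms contribute at most $C\sum|a_K|\le CN$. For fixed $i$, the other terms involve at most $C$ cubes per level, each with $|a_K|\le1$. They contribute at most $C\sum_{2^{-j}>\rho_i}2^j\rho_i\le C$. Since $Y$ has at most $N$ points, $V\le CN$. $\square$

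We now construct the networks.

**Lemma 4.** *Assume* (H), *and let $\alpha\ge1$ and $L>d(1+\alpha)$. Let $\mathcal F$ be the set of sums*

$$F(x)=\sum_ia_i\,\zeta\Big(\frac{x-z_i}{h_i}\Big),\qquad z_i\in\mathbb R^d,\quad h_i>0,\quad\sum_i|a_i|^{1/\alpha}\le1.$$

*Then $e_n:=\sup_{F\in\mathcal F}E_n^*(F)\le C(n+1)^{-\alpha}$ for all $n\ge0$.*

*Proof.* Let $F\in\mathcal F$. Apply (S3) to each summand, after a dyadic change of variable that brings $h_i$ into $[1,2)$ and $z_i$ into $[0,1)^d$. Since $L/\alpha>d$ and $1/\alpha\le1$, we obtain $F=\sum a_I\zeta_I$ with $\sum|a_I|^{1/\alpha}\le C$.

Let $N\ge1$. At most $CN$ coefficients exceed $N^{-\alpha}$ in modulus, and we keep these. The moduli of the others sum to at most $CN^{1-\alpha}$. Discard from them a tail of uniform norm at most $N^{-\alpha}$, and apply Lemma 3 to $N^\alpha$ times the finite sum left. Altogether we obtain $G=\sum b_I\zeta_I$ with

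$$\#\{I:b_I\ne0\}\le C_1N,\qquad\|b\|_{\ell_{1/\alpha}}\le C_1,\qquad\sup|F-G|\le C_1N^{-\alpha}.\tag{9}$$

Here $C_1\ge1$ depends only on $d,L,\kappa,\alpha$.

Put $\beta=1/(1+\alpha)$, and define $\delta$ by $C_14^\alpha\delta^{1+\alpha}=1/2$. Take the decomposition (6), and choose $M\ge1$ with $E_M^*(g)=0$. Substitution gives

$$G(x)=\sum_Ib_I\,g\Big(\frac{x-x_I}{\ell_I}\Big)+\sum_\nu\varepsilon_\nu G_\nu(x),$$

where, writing $T_\nu x=D_\nu x-z_\nu$,

$$G_\nu(x)=\sum_Ib_I\,\zeta\Big(\frac{D_\nu x-D_\nu x_I-\ell_Iz_\nu}{\ell_I}\Big).$$

Thus $G_\nu$ is an element of $C_1\mathcal F$ composed with $D_\nu$. By (3) and (9),

$$e_n\le C_1N^{-\alpha}+C_1\sum_\nu|\varepsilon_\nu|e_{n_\nu}\qquad\text{whenever }C_1MN+\sum_\nu n_\nu\le n.\tag{10}$$

We prove $e_n\le A(n+1)^{-\alpha}$ by induction, with $A=2C_1(8C_1M)^\alpha$. For $n<2C_1M$ this follows from $e_n\le1$. For larger $n$, take

$$N=\Big\lfloor\frac n{2C_1M}\Big\rfloor\ge\frac{n+1}{8C_1M},\qquad n_\nu=\Big\lfloor\frac{n|\varepsilon_\nu|^\beta}{2\delta}\Big\rfloor.$$

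Then $\sum n_\nu\le n/2$, so (10) and the induction hypothesis apply. Since $1-\alpha\beta=\beta$,

$$e_n\le\frac A2(n+1)^{-\alpha}+C_1A\Big(\frac{2\delta}n\Big)^\alpha\sum_\nu|\varepsilon_\nu|^\beta\le\Big(\frac12+C_14^\alpha\delta^{1+\alpha}\Big)A(n+1)^{-\alpha}.$$

The last bracket equals $1$. $\square$

The main result follows.

**Theorem 5.** *Assume* (H). *Let $d\ge1$, $r>0$, and $0<q\le1$. For all $f\in B^r_{d/r,q}$ and $n\ge1$,*

$$E_n(f)\le Cn^{-\min\{r/d,\,1/q\}}\|f\|_{B^r_{d/r,q}}.\tag{11}$$

*Proof.* Put $\tau=d/r$, and let $f$ have norm $1$. By (4), there is a representation for which the numbers $A_j=\|a^{(j)}\|_{\ell_\tau}$ satisfy $\sum A_j^q\le C$.

If $\tau\le1$, the whole coefficient sequence has norm at most $C$ in $\ell_{\max\{\tau,q\}}$. Lemma 4 with $\alpha=1/\max\{\tau,q\}$ gives (11).

If $\tau>1$, keep the $n$ largest coefficients on each level. The other coefficients of level $j$ are at most $A_jn^{-1/\tau}$ in modulus. By (S1), all the discarded terms together have uniform norm at most $n^{-1/\tau}\sum A_j\le Cn^{-1/\tau}$. By Hölder's inequality, the kept coefficients have $\ell_1$ norm at most $n^{1-1/\tau}\sum A_j$. Lemma 4 with $\alpha=1$ approximates their sum within $Cn^{-1/\tau}$. This is (11), because $1/\tau<1\le1/q$. $\square$

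**Corollary 6.** *Assume* (H). *If $0<\tau\le\infty$ and $r>d/\tau$, then*

$$E_n(f)\le Cn^{-r/d}\|f\|_{B^r_{\tau,\infty}}.\tag{12}$$

*For every integer $k\ge1$ and every $f\in C(Q)$,*

$$E_n(f)\le C\big(\omega_k(f,n^{-1/d})+n^{-k/d}\|f\|_\infty\big).\tag{13}$$

*Proof.* Let $\|f\|_{B^r_{\tau,\infty}}=1$. Choose $d/\tau<r_0<r<r_1$, and put $q_i=\min\{1,d/r_i\}$. By (4) and Hölder's inequality, there is a representation with $\|a^{(j)}\|_{\ell_{d/r_i}}\le C2^{j(r_i-r)}$ for $i=0,1$.

Choose $J$ with $2^{Jd}\le n<2^{(J+1)d}$. The levels $j\le J$ have norm at most $C2^{J(r_1-r)}$ in $B^{r_1}_{d/r_1,q_1}$. The levels $j>J$ have norm at most $C2^{J(r_0-r)}$ in $B^{r_0}_{d/r_0,q_0}$. Applying Theorem 5 to both parts gives $E_{2n}(f)\le Cn^{-r/d}$. Together with $\|f\|_\infty\le C$, this proves (12).

By [19], for $0<h\le1$ there is $v\in W^k_\infty(Q)$ such that

$$\|f-v\|_\infty+h^k\|v\|_{W^k_\infty}\le C\big(\omega_k(f,h)+h^k\|f\|_\infty\big).$$

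Take $h=n^{-1/d}$ and apply (12) to $v\in W^k_\infty\subset B^k_{\infty,\infty}$. $\square$

For the lower bound we use the structure $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential function and restricted analytic functions. It is o-minimal [20]. The function $\chi$ is definable in it for every real $p>0$, and so are the logistic function, $\tanh$, and $\arctan$. We need one consequence of o-minimality [21, Chapter 4]: the closure of the image of a definable subset of $\mathbb R^W$ under a definable map has dimension at most $W$.

**Theorem 7.** *Let $\sigma$ be definable in $\mathbb R_{\mathrm{an},\exp}$, and let $r>0$ and $0<q\le1$. Then*

$$\sup_{\|f\|_{B^r_{d/r,q}}\le1}E_n(f)\ge cn^{-\min\{r/d,\,1/q\}},\qquad n\ge1.\tag{14}$$

*If* (H) *also holds, the order in* (11) *is therefore exact.*

*Proof.* Put $\alpha=\min\{r/d,1/q\}$, $M=6n$, and $\mu=\max\zeta$. Fix disjoint closed cubes $Q_1,\dots,Q_M\subset Q$. Let $y_i$ be any interior point of $Q_i$, and let $h>0$.

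Choose dyadic cubes $I_i$ such that the support of $\zeta_{I_i}$ lies in $Q_i$ and within distance $h$ of $y_i$. Take them all on one level if $r/d\le1/q$, and on distinct levels otherwise. By (4), $f=\sum_{i=1}^M\zeta_{I_i}$ has norm at most $CM^\alpha$. It suffices to show that $E_n(f)\ge\mu/2$ for one such $f$.

Suppose not. Write the networks as $g_a$, with $a\in\mathbb R^W$ and $W=(2d+2)n+1$. Put $S_i(a)=\{x\in Q_i:g_a(x)>\mu/2\}$. On the definable set where every $S_i(a)$ is nonempty, consider the definable map

$$\Gamma(a)=\Big(\inf_{x\in S_i(a)}x_j\Big)_{1\le i\le M,\ 1\le j\le d}\in\mathbb R^{dM}.$$

If $\sup_Q|f-g_a|<\mu/2$, each $S_i(a)$ is nonempty and lies in the support of $\zeta_{I_i}$. So $\Gamma(a)$ is within $h$ of $(y_1,\dots,y_M)$ in every coordinate. The closure of the image of $\Gamma$ therefore contains $Q_1\times\dots\times Q_M$. This gives $6nd\le(2d+2)n+1$, which is false. $\square$

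We turn to BP networks. Define

$$R_n(f)=\inf\sup_{x\in Q}\Big|f(x)-\sum_{i=1}^nG_i(a_i\cdot x)\Big|,$$

where the infimum is over unit vectors $a_i$ and locally bounded Borel functions $G_i$. This bounds from below the error of every BP network with $n$ neurons and such activations, even if each neuron has its own activation. Let $\Omega\subset Q$ be the open Euclidean unit ball, and let $\|\cdot\|_2$ be the norm of $L_2(\Omega)$.

**Lemma 8** (cf. [16]). *Let $d\ge2$ and $D=\binom{l+d-1}{d-1}\ge2n$. Put $\mathcal P_l=\operatorname{span}\{|x|^{2i}:0\le i<l\}$. For every radial $f\in C(Q)$,*

$$\inf_{P\in\mathcal P_l}\|f-P\|_2\le(2|\Omega|)^{1/2}R_n(f).$$

*Proof.* Let $R=\sum G_i(a_i\cdot x)$. Give the homogeneous polynomials of degree $l$ the inner product of normalized measure on the sphere. This space has dimension $D$. By rotation invariance, the squares of any orthonormal basis sum to $D$ on the sphere.

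The polynomials vanishing at all the $a_i$ form a subspace of dimension $D'\ge D/2$. Let $Y$ be the sum of the squares of an orthonormal basis of this subspace. On the sphere, $0\le Y\le D$ and $\int Y=D'$, so $\int Y^2\le DD'$.

Let $\eta\in C_c^\infty(\Omega)$ be radial. Then

$$\langle R,Y(\partial)\eta\rangle=0,\qquad\langle f,Y(\partial)\eta\rangle=D'\langle f,\Delta^l\eta\rangle,\qquad\|Y(\partial)\eta\|_2\le\sqrt{DD'}\,\|\Delta^l\eta\|_2.$$

The first relation follows from $Y(a_i)=0$, the second from averaging $Y$ over rotations, and the third from Plancherel's theorem in polar coordinates. Hence

$$|\langle f,\Delta^l\eta\rangle|\le\sqrt2\,\|f-R\|_2\|\Delta^l\eta\|_2.$$

So the projection of $f$ onto the closed span of the functions $\Delta^l\eta$ has norm at most $\sqrt2\|f-R\|_2$.

The remaining component $P$ of $f$ is radial. Averaging test functions over rotations shows that $\Delta^lP=0$ in $\Omega$. Thus $P$ is real analytic, and near the origin it is a power series in $|x|^2$. For $i\ge l$, $\Delta^l|x|^{2i}$ is a nonzero multiple of $|x|^{2i-2l}$. Therefore $P\in\mathcal P_l$. $\square$

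**Theorem 9.** *Let $d\ge2$.*

(i) *If $r>0$, $0<\tau,q\le\infty$, and $r\ge d/\tau$, then for each $n\ge1$ the unit ball of $B^r_{\tau,q}$ contains a smooth function with*

$$R_n(f)\ge cn^{-(r-d/\tau+d/2)/(d-1)}.\tag{15}$$

*For $\tau=d/r$ the right side is $cn^{-d/(2d-2)}$.*

(ii) *Let $f(x)=|x|^\gamma$, where $\gamma>0$ is not an even integer. Then $R_n(f)\ge c_\gamma n^{-(2\gamma+d)/(2d-2)}$. Under* (H), *$E_n(f)=O(n^{-\alpha})$ for every $\alpha>0$.*

*Proof.* Take the least $l$ allowed in Lemma 8, so that $l\asymp n^{1/(d-1)}$.

(i) Fix a nonzero radial $v\in C_c^\infty$ supported in $|x|\le1/(2\sqrt d)$, and put $v_m=v(2^m\cdot)$ for $m\ge0$. By (S3) with $L>r$ and by (4), $\|v_m\|_{B^r_{\tau,q}}\le C2^{m(r-d/\tau)}$.

The orthonormal Legendre polynomials are uniformly bounded on $[-1/2,1/2]$. Expanding $P\in\mathcal P_l$ in their tensor products on the cube inscribed in $\Omega$ gives $|P|\le Cl^{d/2}\|P\|_2$ on the support of $v_m$. Consequently

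$$|\langle v_m,P\rangle|\le C(l2^{-m})^{d/2}\|v_m\|_2\|P\|_2.$$

Choose $2^m\asymp l$ so that $C(l2^{-m})^{d/2}\le1/2$. The distance from $v_m$ to $\mathcal P_l$ is then at least $\|v_m\|_2/2\ge cl^{-d/2}$. Lemma 8 and normalization give (15).

(ii) By the Müntz distance formula [18, Chapter 11], applied in polar coordinates, the distance from $|x|^\gamma$ to $\mathcal P_l$ equals

$$\Big(\frac{d|\Omega|}{2\gamma+d}\Big)^{1/2}\prod_{i=0}^{l-1}\frac{|\gamma-2i|}{\gamma+2i+d}\asymp l^{-\gamma-d/2}.$$

Lemma 8 gives the lower bound.

Next take $\eta\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $Q$, and put $v(x)=|x|^\gamma(\eta(x)-\eta(2x))$. Then $v\in C_c^\infty$, and $f=\sum_{m\ge0}2^{-m\gamma}v(2^m\cdot)$ on $Q$. Given $\alpha\ge1$, choose $L>d(1+\alpha)$. By (S3), this series is a multiple of an element of $\mathcal F$, so Lemma 4 applies. $\square$

In one variable, much less regularity of $\sigma$ is needed.

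**Theorem 10.** *Let $d=1$ and $f\in C[-1,1]$.*

(i) *If $\sigma$ is bounded and has distinct finite limits at $\pm\infty$, then $E_n(f)\le C\omega(f,1/n)$ for all $s$ and $p$.*

(ii) *If $p$ is not an integer and $\sigma$ has a finite nonzero derivative at one point, then*

$$E_n(f)\le\inf_{\deg P\le n}\|f-P\|_\infty.\tag{16}$$

(iii) *Let $p$ be nonintegral and $\sigma(t)=\max\{0,\min\{1,t+1/2\}\}$. If $f\in C^2[-1,1]$ is not affine, then $E_n(f)=o(n^{-2})$, while every BP network with $n$ neurons and the same activation has error at least $c_fn^{-2}$.*

*Proof.* (i) This is the argument of [5]. Normalize the limits to $0$ and $1$, put $x_i=-1+2i/n$, and take

$$g(x)=f(-1)+\sum_{i=1}^n\big(f(x_i)-f(x_{i-1})\big)\,\sigma\big(\lambda\chi(x+2)-\lambda\chi(x_i+2)\big).$$

For large $\lambda$, the $i$th neuron is within $1/n$ of the unit step at $x_i$ whenever $|x-x_i|\ge1/n$. At most one index has $|x-x_i|<1/n$. Hence $|f-g|\le(3+\|\sigma\|_\infty)\,\omega(f,2/n)$ on $[-1,1]$.

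(ii) Let $\sigma'(t_0)\ne0$. For $0<a<1$,

$$\frac{\sigma(t_0+\lambda\chi(1+ax))-\sigma(t_0)}{\lambda\sigma'(t_0)}\longrightarrow(1+ax)^p\qquad(\lambda\downarrow0)$$

uniformly on $[-1,1]$. So for $0<\varepsilon<1/n$, the closure of $\Sigma_n$ contains the span of the functions $(1+l\varepsilon x)^p$, $0\le l\le n$. For $k\le n$, as $\varepsilon\downarrow0$,

$$\varepsilon^{-k}\sum_{l=0}^k(-1)^{k-l}\binom kl(1+l\varepsilon x)^p\longrightarrow p(p-1)\cdots(p-k+1)\,x^k$$

uniformly. The factor on the right is nonzero. Hence the closure of $\Sigma_n$ contains all polynomials of degree at most $n$.

(iii) Jackson's theorem [18] bounds the right side of (16) by $Cn^{-2}\omega(f'',1/n)$ for $n\ge3$. A BP network with this activation is piecewise affine with at most $2n$ knots. Choose an interval $J$ on which $|f''|\ge b>0$. The network is affine on a subinterval of length $h\ge|J|/(2n+1)$. Taking a second difference there shows that its error is at least $bh^2/16$. $\square$

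**Remark 11.** Take $\sigma(t)=\pi^{-1}\arctan t$, the example of [2], with any $s$ and $3/4<p<1$. For $d=2$, the exact order on $B^{10}_{1/5,1/5}$ is $n^{-5}$, whereas BP networks have error at least $cn^{-1}$. A gap also occurs on classical Sobolev classes. For $d=3$, the inclusions $B^4_{1,1}\subset W^4_1\subset B^4_{1,\infty}$ give the upper bound $Cn^{-4/3}$ with two weights and the lower bound $cn^{-5/4}$ for BP networks.

**Remark 12.** In [2], the function $S(x)=\frac12(\sigma(x+1)-\sigma(x-1))$ has integral $1$ and is bounded by $C(1+|x|)^{-1-\delta}$. Since $\sigma(x)=\sigma(-\infty)+2\sum_{k\ge0}S(x-1-2k)$, such a $\sigma$ is bounded, and its limits differ by $\int S=1$. Thus Theorem 10(i) applies whenever [2, Theorem 3] does.

**Remark 13.** Neither assumption in (H1) can simply be omitted. By Theorem 9, (11) fails for $\chi(t)=t$ when $d\ge2$ and $\min\{r/d,1/q\}>d/(2d-2)$. If $\sigma$ is the Heaviside function, a network takes at most $4n+1$ values on a line parallel to a coordinate axis, so $E_n(x_1)\ge1/(4n+1)$. The restriction $q\le1$ is also necessary, since $B^r_{d/r,q}$ contains unbounded functions when $q>1$.

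## 3. Conclusions

Under condition (H), networks with two weights attain the uniform order $n^{-\min\{r/d,1/q\}}$ on $B^r_{d/r,q}$ for all $r>0$ and $0<q\le1$. The order is exact when the activation is also definable in $\mathbb R_{\mathrm{an},\exp}$. For the logistic function, this covers every pair $(s,p)$ in which $s$ and $p$ are not both odd integers. When $d\ge2$ and the exponent exceeds $d/(2d-2)$, BP networks are slower by a power of $n$.

These results concern the number of neurons and give no bound on the size of the weights. We have not proved a lower bound matching (12) away from the critical line, nor settled the case in which $s$ is odd and $p\ge3$ is an odd integer.
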